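# Exact Minimax Risk and Optimal Uniform Inference on Nonlinear Functionals of Severely Ill-posed Nonparametric IV Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, constants included, how accurately a structural function $h_0$ and its welfare functionals can be learned in severely ill-posed nonparametric instrumental variables (NPIV) models. First, we derive the exact asymptotic minimax sup-norm risk for $h_0$ and its derivatives over Hölder balls, in any dimension and with exogenous covariates. The risk is governed by the set of frequencies that the instruments resolve near each point. Second, we compute this set for Gaussian, Gaussian copula, exponential family, supersmooth convolution and generic analytic first stages. Third, we give one confidence set, which uses no sieve and no knowledge of the first stage, whose uniform confidence bands (UCBs) are asymptotically as narrow at every point as any honest pointwise interval. Fourth, we obtain exact constants for the nonlinear exact consumer surplus (CS) and deadweight loss (DL) functionals. Exact CS converges no faster than demand itself, whereas Marshallian surplus gains a full derivative when income is exogenous.

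## 1 Introduction

A researcher who estimates demand by instrumental variables, without a functional form, needs to know how narrow a valid confidence band for a welfare measure can be. We study this question in the NPIV model
$$Y_i=h_0(X_i)+u_i,\qquad E[u_i\mid W_i]=0,\qquad i=1,\dots,n, \tag{1}$$
when the operator $Th(w)=E[h(X)\mid W=w]$ is severely ill-posed, as it is under joint normality.

Chen and Christensen (2018, hereafter CC) showed that the optimal sup-norm rate for a $p$-smooth $h_0$ is then $(\log n)^{-p/\varsigma}$, where $\varsigma$ indexes ill-posedness. They also constructed UCBs for nonlinear functionals such as exact CS. Their work leaves three questions open.

The first is what the answer is for a given first stage. CC assume a link condition, together with stability conditions that tie $T$ to a spline or wavelet sieve. To our knowledge these have not been verified even for the Gaussian design of Newey and Powell (2003) used in their simulations. The second is the constant. This matters at logarithmic rates: if the risk is $c/\log n$, then halving $c$ is worth squaring the sample size. The third is how well exact CS can be estimated by any method.

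We answer these questions by showing that the data behave asymptotically like a sharp frequency filter. Near a point $x$, the frequencies of $h_0$ inside a convex set $\{\xi:N_x(\xi)<\omega_n\}$ are revealed with negligible error. Those outside it cannot be detected. Minimax risks are therefore the values of deterministic extremal problems.

We compute $\omega_n$ and $N_x$ for five classes of first stages. For the first stage in CC's simulations and the class $|h_0''|\le L$, the minimax sup-norm risk is asymptotic to $cL/\log n$ with $c=0.0689\ldots$. For exponential families on a box, the rate is $(\log n/\log\log n)^{-p}$ and the constant does not depend on the strength of the instruments. A single procedure attains all these constants and gives UCBs of optimal width. The same holds for exact CS and DL, at every smoothness $p>1$.

Minimax $L^2$ rates for NPIV are due to Hall and Horowitz (2005) and Chen and Reiss (2011). Hoderlein and Holzmann (2011) study Gaussian first stages in $L^2$. UCBs were developed by Horowitz and Lee (2012), CC, Babii (2020), and Lob, Singh and Vijaykumar (2025). Chen, Christensen and Kankanala (2025) obtain rate-adaptive estimators and data-driven UCBs under sieve conditions like those of CC. Hausman and Newey (1995), Vanhems (2010) and CC study plug-in estimators of exact CS. We know of no earlier exact sup-norm constant in severely ill-posed NPIV, and of no minimax lower bound for exact CS in that setting.

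Several of our tools are borrowed.

- Exact sup-norm constants in ordinary regression, and their link with optimal recovery, are due to Korostelev (1993) and Donoho (1994).
- Efromovich (1997) and Butucea and Tsybakov (2008) found sharp, bias-dominated constants for deconvolution with a known operator over ellipsoids.
- Projecting a confidence set onto functionals follows Stark (1992) and Dümbgen (2003). Santos (2012) inverts tests in NPIV, and Armstrong (2014) uses variance-weighted Kolmogorov–Smirnov statistics.
- The lower bounds use the reduction of Chen and Reiss (2011) and a two-point argument as in Low (1997).
- Lemma C.1 is an elementary version of a semiclassical argument (Zworski, 2012). The factor $\sqrt{x(1-x)}$ that it produces is familiar from Nikolskii's and Timan's theorems on polynomial approximation.

Section 2 describes the procedure. Section 3 gives the exact sup-norm risk, Section 4 treats uniform inference, and Section 5 treats welfare functionals. Section 6 concludes. Appendix A contains additional lemmas, and Appendices B and C contain the proofs.

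## 2 Estimator and uniform confidence bands

Write $X=(X_1,Z)$ and $W=(W_1,Z)$. Here $X_1\in\mathbb R^d$ is endogenous, $W_1\in\mathbb R^d$ contains the instruments, and $Z\in\mathbb R^{d_z}$ is exogenous, with $d_z\ge0$. Put $D=d+d_z$. The regressors take values in $\mathcal X=\mathcal X_1\times\mathbb R^{d_z}$, where $\mathcal X_1$ is $\mathbb R^d$ or $[0,1]^d$.

Fix $p>D/2$ and $L,B,\sigma>0$, and let $m=\lceil p\rceil-1$. Define
$$|h|_p=\sup_{x\ne x',\,|v|=1}\frac{|\partial_v^mh(x)-\partial_v^mh(x')|}{|x-x'|^{p-m}},\qquad \mathcal H=\{h:\mathcal X\to\mathbb R:\ \|h\|_\infty\le B,\ |h|_p\le L\}. \tag{2}$$
The law of $(X,W)$, called the *design*, is fixed and unknown. Let $\mathcal P$ be the set of specifications of (1) with this design, IID sampling, $h_0\in\mathcal H$ and $E[u^2\mid W]\le\sigma^2$.

**Confidence set.** Partition $\mathbb R^D$ into cubes $Q=k+[0,1)^D$, $k\in\mathbb Z^D$. Put $\langle Q\rangle=1+|k|$ and $n_Q=\#\{i:W_i\in Q\}$. With $R$ ranging over rectangles with sides parallel to the axes, let
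$$S_n(h)=\max_{Q:\,n_Q>0}\ \sup_{R\subset Q}\frac{\big|\sum_i1\{W_i\in R\}(Y_i-h(X_i))\big|}{\langle Q\rangle^{D+1}\sqrt{n_Q}},\qquad \widehat{\mathcal H}=\{h\in\mathcal H:S_n(h)\le\Lambda_n\},$$
where $\Lambda_n=\exp\sqrt{\log n}$. If $\widehat{\mathcal H}$ is empty, replace it by $\{0\}$. The data enter through finitely many linear inequalities in $h(X_1),\dots,h(X_n)$.

**Bands and estimator.** For a collection of functionals $\{f_\tau:\tau\in\mathcal T\}$, the UCB is
$$\widehat I_\tau=\Big[\inf_{h\in\widehat{\mathcal H}}f_\tau(h),\ \sup_{h\in\widehat{\mathcal H}}f_\tau(h)\Big].$$
The estimator $\widehat f_\tau$ is its midpoint. We compare it with the minimax risk
$$\mathcal R_n=\inf_{\widetilde f}\ \sup_{P\in\mathcal P}\ E_P\sup_{\tau\in\mathcal T}|\widetilde f_\tau-f_\tau(h_0)|,$$
where the infimum includes estimators that know the design.

## 3 Exact sup-norm risk

**Notation.** The *spectrum* of a function is the support of its Fourier transform. Let $\omega=\omega_n\to\infty$ be bounded by a power of $\log n$. A sequence is *negligible* if it is $O(\omega^{-\ell})$ for every $\ell$. The *Hölder norm* is $\|\cdot\|_\infty+|\cdot|_p$. Functions on $\mathcal X$ are extended by zero inside integrals. The letters $c,C$ denote positive constants.

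Let $\mathcal U$ be an open set contained in $\mathcal X$. Let $N_x$ be a norm on $\mathbb R^d$ that depends continuously on $x\in\mathcal U$. We also regard $N_x$ as a seminorm on $\mathbb R^D$ that ignores the last $d_z$ coordinates. Finally, put
$$\|g\|_*=\sup_{Q:\,P(W\in Q)>0}\ \sup_{R\subset Q}\frac{|E[1\{W\in R\}g(X)]|}{\langle Q\rangle^{2D+2}\sqrt{P(W\in Q)}},\qquad \mathcal N_n=\{g\in\mathcal H:\|g\|_*\le\varepsilon_n\},$$
where $\varepsilon_n=3\Lambda_n^2/\sqrt n=n^{-1/2+o(1)}$.

### 3.1 Resolution and minimax risk

**Condition R.** *(i) $\sup_Q\sum_{Q'}P(X\in Q'\mid W\in Q)^{1/2}<\infty$. In addition, the following hold whenever $x_n=(x_{1n},z_n)\to x\in\mathcal U$.*

*(ii) If $g_n\in\mathcal N_n$ and $\psi$ is a Schwartz function on $\mathbb R^d$ with compact spectrum in $\{N_x<1\}$, then $\int g_n(x_{1n}+t/\omega,z_n)\psi(t)\,dt$ is negligible.*

*(iii) Let $\varphi_n$ be bounded in the Schwartz space on $\mathbb R^D$, with spectra in a fixed compact subset of $\{N_x>1\}$. Then there are functions $g_n$ on $\mathcal X$ such that $\sqrt n\|Tg_n\|_{L^2(W)}$ and the Hölder norm of $g_n-\varphi_n(\omega(\cdot-x_n))$ are negligible.*

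Part (i) is a weak tail condition. Parts (ii) and (iii) say that low frequencies are revealed and high frequencies are hidden. Theorem 3.2 derives Condition R from primitives.

For $|\alpha|<p$ define
$$\mathcal G(N)=\{G:\mathbb R^D\to\mathbb R:\ |G|_p\le1,\ G\text{ has spectrum in }\{N\ge1\}\},\qquad \kappa_{p,\alpha}(N)=\sup_{G\in\mathcal G(N)}\partial^\alpha G(0).$$
Write $\kappa_p$ for this constant when $D=1$, $\alpha=0$ and $N=|\cdot|$. For integer $p$, the sharp Bohr–Favard inequality (Hörmander, 1954) states that
$$\kappa_p=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(p+1)}}{(2j+1)^{p+1}}.$$
Thus $\kappa_1=\pi/2$ and $\kappa_2=\pi^2/8$. If $d=1$ and $\partial^\alpha=\partial_{x_1}^k$, then
$$\kappa_{p,\alpha}(N)=\kappa_{p-k}\,N(1)^{p-k}. \tag{3}$$

**Theorem 3.1.** *Let Condition R hold, let $\mathcal T\subset\mathcal U$ be compact, and let $f_x(h)=\partial^\alpha h(x)$ with $|\alpha|<p$. Then*
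$$\lim_{n\to\infty}\omega_n^{\,p-|\alpha|}\,\mathcal R_n=L\max_{x\in\mathcal T}\kappa_{p,\alpha}(N_x)\in(0,\infty),$$
*and the estimator $\widehat f$ attains this limit.*

A singleton $\mathcal T$ gives the pointwise risk. The sup-norm risk is therefore asymptotically equal to the largest pointwise risk. The limit does not depend on $\sigma$ or $B$, and not knowing $T$ costs nothing.

### 3.2 Resolution of first stages

In the first two designs, $\mathcal X=\mathcal U=\mathbb R^D$ and $X_1=\Pi W_1+\pi(Z)+V$. Here $\Pi$ is nonsingular, $\pi(\cdot)$ is smooth and Lipschitz, and $V$ is independent of $W$ and has all moments. The density $f(w,z)$ of $(\Pi W_1,Z)$ is smooth and positive, and the bounds on it hold locally uniformly in $z$.

**Design A (supersmooth errors, heavy-tailed instruments).** Every derivative of $1/f$ grows at most polynomially in $w$. The characteristic function $\phi_V$ has no zeros. For some norm $N$ and some $\varsigma>0$, each derivative satisfies $|\partial^\beta\phi_V(\xi)|\le\exp\{-(\frac12+o(1))N(\xi)^\varsigma\}$ as $|\xi|\to\infty$, with equality for $\beta=0$.

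**Design B (Gaussian errors, Gaussian-tailed instruments).** Here $V\sim\mathrm N(0,\Sigma)$. Each derivative satisfies $|\partial^\beta f(w,z)|\le\exp\{-(\frac12+o(1))w'\Gamma^{-1}w\}$ as $|w|\to\infty$, with equality for $\beta=0$. Both $\Sigma$ and $\Gamma$ are positive definite. This covers jointly normal designs such as those in CC's Section 3.3. Let $\Theta$ be the positive definite solution of $2\sinh^2\Theta=\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}$.

**Design C (exponential family).** Here $\mathcal X_1=[0,1]^d$ and $\mathcal U=(0,1)^d\times\mathcal Z$ with $\mathcal Z$ open. For $z\in\mathcal Z$, the density of $X_1$ given $W=(w,z)$ is proportional to $a(x_1,z)\exp\{x_1's(w,z)\}$. The function $a$ is smooth and positive on $[0,1]^d\times\mathcal Z$, and $s$ is bounded. For each $z\in\mathcal Z$ there is a point $(w,z)$ near which $W$ has a smooth positive density, $s$ is smooth, and $\partial s/\partial w$ is nonsingular. An example is a truncated normal with an unrestricted mean function of this kind.

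**Design D (Gaussian copula).** Here $d=1$, $d_z=0$ and $\mathcal U=(0,1)$. We have $X=\Phi(X^*)$, where $(X^*,W)$ is standard bivariate normal with correlation $\rho\in(0,1)$. Put
$$a_\pm=p+\frac1{1\pm\rho^2},\qquad \theta=\operatorname{artanh}\sqrt{a_+/a_-}.$$

**Design E (generic analytic density).** Here $d=1$, $d_z=0$ and $\mathcal U=(0,1)$. Let $e_j$ be the orthonormal Legendre polynomials on $[0,1]$. Take any positive density $\sum F_{jk}\rho^{j+k}e_j(x)e_k(w)$ on $[0,1]^2$ with bounded $F_{jk}$ and $0<\rho<1$. Every positive density that is analytic on the closed square has this form. Replace $F_{jk}$ by $\Xi_{jk}=F_{jk}+\epsilon\xi_{jk}$ and renormalize. The $\xi_{jk}$ are IID uniform on $[-1,1]$, and $\epsilon>0$ is small enough to preserve positivity.

**Theorem 3.2.** *Condition R holds in Designs A–D, and for almost every realization of Design E, with the following values.*

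| Design | $\omega_n$ | $N_x(\xi)$ |
|---|---|---|
| A | $(\log n)^{1/\varsigma}$ | $N(\xi)$ |
| B | $\sqrt{\log n}$ | $\big(\xi'\Sigma^{1/2}\,\Theta\coth\Theta\;\Sigma^{1/2}\xi\big)^{1/2}$ |
| C | $\log n/(2\log\log n)$ | $\sum_{i\le d}\sqrt{x_i(1-x_i)}\,\lvert\xi_i\rvert$ |
| D | $\sqrt{\log n}$ | $\theta^{1/2}(a_+a_-)^{-1/4}\,\Phi'(\Phi^{-1}(x))\,\lvert\xi\rvert$ |
| E | $\log n/(4\log(1/\rho))$ | $\sqrt{x(1-x)}\,\lvert\xi\rvert$ |

*In Designs C–E with $d=1$ and $d_z=0$, Theorems 3.1 and 4.1 also hold for $\mathcal T=[0,1]$, with constant zero at the two endpoints.*

Combining the two theorems with (3) gives the following.

**Corollary 3.1.** *In Design D, the minimax sup-norm risk for $h_0^{(k)}$ on $[0,1]$, with $k<p$, is*
$$\mathcal R_n=(1+o(1))\,L\,\kappa_{p-k}\Big(\frac{\theta}{2\pi\sqrt{a_+a_-}\,\log n}\Big)^{(p-k)/2}.$$

CC's simulations use $\rho^2=1/2$, up to a one-to-one transformation of the instrument. Taking $p=2$ gives the constant quoted in Section 1.

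The singular values of $T$ in Design D are $\rho^j$. Reading $\varsigma=1$ from them would suggest the rate $(\log n)^{-p}$, which no estimator attains. In Design B the instruments matter only through their tails, and $\Theta\coth\Theta$ measures the loss relative to heavy-tailed instruments.

## 4 Uniform inference

Call $h\in\mathcal H$ *regular* if $\|h\|_\infty<B$, $|h|_p<L$, and the quotient in (2) tends to zero uniformly as $|x-x'|\to0$. Constants in $(-B,B)$ are regular. For noninteger $p$, so is every $h$ that satisfies the two strict inequalities and has bounded derivatives of order $m+1$.

Call $P\in\mathcal P$ *regular* if $h_0$ is regular, $\operatorname{ess\,sup}E[u^2\mid W]<\sigma^2$, and $u=u_0+u_1$ with $u_1\sim\mathrm N(0,\sigma_1^2)$, $\sigma_1>0$, independent of $(X,W,u_0)$.

We say that $\{f_\tau\}$ has **exact precision** $r_nc_\tau(h_0)$ if the following two statements hold.

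**(a) Attainment.** There is a sequence $\eta_n\to0$ such that, for every $P\in\mathcal P$, with probability at least $1-C/\Lambda_n$,
$$f_\tau(h_0)\in\widehat I_\tau\quad\text{and}\quad\tfrac12|\widehat I_\tau|\le r_n\{c_\tau(h_0)+\eta_n\}\qquad\text{for all }\tau\in\mathcal T.$$

**(b) Optimality.** Fix $\tau$ and $a\in[0,1/2)$. Let $I_n$ be any intervals with $\liminf_n\inf_{P\in\mathcal P}P(f_\tau(h_0)\in I_n)\ge1-a$. Then for every regular $P$ and every $\eta>0$,
$$\liminf_n P\big(\tfrac12|I_n|\ge r_n\{c_\tau(h_0)-\eta\}\big)\ge1-2a.$$

**Theorem 4.1.** *Under the conditions of Theorem 3.1, the collection $\{\partial^\alpha h(x):x\in\mathcal T\}$ has exact precision $\omega_n^{-(p-|\alpha|)}L\,\kappa_{p,\alpha}(N_x)$.*

Simultaneous coverage with probability tending to one thus costs no more, to first order, than 95% coverage at a single point. Statement (b) applies at very smooth $h_0$. So the dependence of the bands on the assumed $(p,L)$ cannot be removed without giving up coverage over $\mathcal H$.

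## 5 Inference on nonparametric welfare functionals

Let $h$ be demand as a function of price and income, so that $D=2$ and $p>1$. Either both regressors are endogenous ($d=2$) or income is exogenous ($d=d_z=1$).

Let $\tau=(t_0,t_1,y)$ index a price increase from $t_0$ to $t_1>t_0$ at income $y$. Following Hausman (1981), compensated income $y_h$ solves $y_h'(t)=h(t,y_h(t))$ with $y_h(t_1)=y$. Exact CS, DL and Marshallian surplus are
$$f_{CS,\tau}(h)=y-y_h(t_0),\qquad f_{DL,\tau}(h)=f_{CS,\tau}(h)-(t_1-t_0)h(t_1,y),\qquad f_{MS,\tau}(h)=\int_{t_0}^{t_1}h(t,y)\,dt.$$
Let $\mathcal T$ be a compact set of indices for which $[t_0,t_1]\times[y-B(t_1-t_0),\,y+B(t_1-t_0)]\subset\mathcal U$.

Let $\gamma(t)=(t,y_h(t))$, let $\nu(t)$ be a unit normal to this curve, and let $\mu(t)=\exp\{-\int_{t_0}^t\partial_2h(\gamma(v))\,dv\}$. Define
$$c_{CS,\tau}(h)=L\kappa_p\int_{t_0}^{t_1}\mu(t)\,N_{\gamma(t)}(\nu(t))^p\,dt,\qquad c_{DL,\tau}(h)=c_{CS,\tau}(h)+L(t_1-t_0)\,\kappa_{p,0}(N_{(t_1,y)}).$$

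**Theorem 5.1.** *Let Condition R hold. Then:*

*(1) Exact CS and DL have exact precision $\omega_n^{-p}c_{CS,\tau}(h_0)$ and $\omega_n^{-p}c_{DL,\tau}(h_0)$, respectively.*

*(2) For both functionals, $\mathcal R_n\asymp\omega_n^{-p}$. If $p$ is not an integer, then $\omega_n^p\mathcal R_n\to\sup_{h\in\mathcal H,\,\tau\in\mathcal T}c_\tau(h)$ for the respective constant $c_\tau$, and $\widehat f$ attains the limit.*

**Theorem 5.2.** *Let Condition R hold with exogenous income. Then Marshallian surplus has exact precision $\omega_n^{-p-1}c_{MS,\tau}$, where*
$$c_{MS,\tau}=L\kappa_{p+1}\big\{N_{(t_0,y)}(1)^{p+1}+N_{(t_1,y)}(1)^{p+1}\big\}.$$
*Moreover $\omega_n^{p+1}\mathcal R_n\to\max_\tau c_{MS,\tau}$, and $\widehat f$ attains the limit.*

Integration along a curve does not remove oscillations across it. The Marshallian path holds income fixed. Oscillations across it are in income alone, and the data resolve them. The compensated path is tilted, so oscillations across it involve price. For this reason exact CS has the same rate as DL and as demand itself.

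With exogenous income, the integrand of $c_{CS,\tau}$ carries the factor $|h|^p/(1+h^2)^{p/2}$. If price and income are measured in logs, the same differential equation holds with $h$ equal to the budget share. The leading CS constant is then very small for a good such as gasoline. This is consistent with CC's empirical finding that bands for CS are much more informative than bands for DL.

## 6 Conclusion

In the designs studied here, a local frequency boundary determines the minimax risk and the optimal band width for the structural function, its derivatives and its welfare functionals. One confidence set attains all of these without knowing the boundary.

The results have limits. They are first-order statements at logarithmic rates, so the approximations may be poor at moderate sample sizes. They hold for each fixed design, and we do not claim uniformity over designs. For integer $p$, the global minimax constants for CS and DL are bounded but not determined.

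## Appendix A. Additional lemmas

**Lemma A.1.** *Let Condition R(i) hold. For every $P\in\mathcal P$, with probability at least $1-C/\Lambda_n$, we have $h_0\in\widehat{\mathcal H}$ and $\|h-h_0\|_*\le\varepsilon_n$ for all $h\in\widehat{\mathcal H}$. On this event, $(h_1-h_2)/2\in\mathcal N_n$ for all $h_1,h_2\in\widehat{\mathcal H}$.*

*Proof.* We use Theorem 2.14.1 of van der Vaart and Wellner (1996). For a class with envelope $F$ and uniform entropy integral $J$, it bounds the expected supremum of the centered sum of $k$ IID terms by $CJ\sqrt k\,\|F\|_{L^2}$.

Condition on $\{i:W_i\in Q\}$ and apply this bound to the VC class $\{1_R(W)u:R\subset Q\}$, whose members have mean zero. Summing over cubes gives $ES_n(h_0)\le C\sigma\sum_Q\langle Q\rangle^{-D-1}\le C$.

Next consider the class $\{1_R(W)1_{Q'}(X)g(X):R\subset Q,\ g\in2\mathcal H\}$, with envelope $2B1_Q(W)1_{Q'}(X)$. The sup-norm entropy of $\mathcal H$ on a unit cube is $O(\epsilon^{-D/p})$, and $p>D/2$. So $J$ is bounded. Summing over $Q'$ and using R(i),
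$$E\sup_{R\subset Q,\,g\in2\mathcal H}\Big|\sum_i1_R(W_i)g(X_i)-nE[1_R(W)g(X)]\Big|\le C\sqrt{nP(W\in Q)}.$$

Apply Markov's inequality and a union bound over cubes. With probability at least $1-C/\Lambda_n$, the following hold together:

- $S_n(h_0)\le\Lambda_n$;
- for every $Q$, the last supremum is at most $\Lambda_n\langle Q\rangle^{D+1}\sqrt{nP(W\in Q)}$;
- for every $Q$, $n_Q\le\Lambda_n\langle Q\rangle^{D+1}nP(W\in Q)$.

For $h\in\widehat{\mathcal H}$ we then have $|\sum_i1_R(W_i)(h-h_0)(X_i)|\le2\Lambda_n\langle Q\rangle^{D+1}\sqrt{n_Q}$. Hence $\|h-h_0\|_*\le\varepsilon_n$. The final claim holds because $\mathcal H$ is convex and symmetric. ∎

**Lemma A.2.** *For smooth $b$ put $[b]=\sum_Q\langle Q\rangle^{2D+2}P(W\in Q)^{1/2}\|b\|_{C^D(Q)}$. Then $|E[b(W)g(X)]|\le2^D[b]\,\|g\|_*$ for bounded $g$.*

*Proof.* On each $Q$, apply the fundamental theorem of calculus in every coordinate. This writes $b$ as a signed mixture of indicators of rectangles in $Q$, with total mass at most $2^D\|b\|_{C^D(Q)}$. ∎

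**Lemma A.3.** *(1) $\mathcal G(N)$ is convex, symmetric, translation invariant, bounded in $C^m(\mathbb R^D)$ and compact in $C^m_{\rm loc}$.*

*(2) Each $G\in\mathcal G(N)$ is a $C^m_{\rm loc}$ limit of Schwartz functions $\varphi$ with $|\varphi|_p<1$ and compact spectrum in $\{N>1\}$.*

*(3) $\kappa_{p,\alpha}(N_x)$ is positive, finite and continuous in $x$, and formula (3) holds.*

*Proof.* (1) Take a Schwartz $\psi$ with compact spectrum in $\{N<1\}$ and $\widehat\psi=1$ near zero. Then $G*\psi=0$, and $\psi$ reproduces polynomials. Taylor's formula gives
$$|\partial^\alpha G|=|\partial^\alpha G-\partial^\alpha G*\psi|\le C\int|t|^{p-|\alpha|}|\psi(t)|\,dt.$$
Compactness follows from the Arzelà–Ascoli theorem. The other properties are immediate.

(2) Convolve $G$ with a concentrated Schwartz probability density that has compact spectrum. The result $G_1\in\mathcal G(N)$ has bounded derivatives of all orders. The function $G_2=(1-\eta)(1+\eta)^{-p}G_1((1+\eta)\,\cdot)$ has seminorm at most $1-\eta$ and spectrum in $\{N\ge1+\eta\}$.

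Multiply $G_2$ by $\vartheta(\cdot/R)$, where $\vartheta$ is Schwartz with compact spectrum and $\vartheta(0)=\|\vartheta\|_\infty=1$. As $R\to\infty$ the spectrum moves by $O(1/R)$. By Leibniz's rule the seminorm is at most $1-\eta+o(1)$.

(3) Finiteness follows from part (1). Positivity follows by considering sinusoids. By rescaling, $N\le\lambda N'$ implies $\kappa_{p,\alpha}(N)\le\lambda^{p-|\alpha|}\kappa_{p,\alpha}(N')$, which gives continuity.

For one inequality in (3), restrict $\partial_{x_1}^kG$ to a line of constant $z$ and rescale. For the other, use functions constant in $z$, and note that a bounded function whose spectrum avoids zero has bounded antiderivatives with the same spectrum. ∎

**Lemma A.4.** *Let R(ii) hold, $g_n\in\mathcal N_n$ and $x_n\to x\in\mathcal U$. Put $G_n(t)=\omega^pg_n(x_n+t/\omega)$. Then $|G_n(t)|\le C(1+|t|)^p$, and every subsequence has a further subsequence converging in $C^m_{\rm loc}$ to an element of $L\mathcal G(N_x)$.*

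*Proof.* Let $B_n=1+\sum_{|\beta|\le m}|\partial^\beta G_n(0)|$. Since $|G_n|_p\le L$, Taylor's formula gives $|G_n(t)|\le CB_n(1+|t|)^p$. Along a subsequence, $G_n/B_n\to G$ in $C^m_{\rm loc}$.

Apply R(ii) at the points $x_n+(0,\zeta)/\omega$. Dominated convergence gives $\int G(t,\zeta)\psi(t)\,dt=0$ for every $\zeta$ and every $\psi$ as in R(ii). So $G$ has spectrum in $\{N_x\ge1\}$.

If $B_n\to\infty$ along the subsequence, then $G$ is a nonzero polynomial. Its spectrum is $\{0\}$, a contradiction. Hence $B_n$ is bounded, and the same argument applies to $G_n$ itself. ∎

**Lemma A.5.** *Let R(iii) hold. Let the Schwartz functions $\varphi_t$ and the points $x(t)\in\mathcal U$ depend continuously on $t$ in a compact set. Suppose that $\varphi_t$ has spectrum in $\{|\xi|\le C,\ N_{x(t)}(\xi)\ge1+c\}$.*

*Let $F_n$ be a sum of $O(\omega)$ functions of the form $\varphi_t(\cdot-\omega x(t))$. Suppose that $F_n$ is bounded in $C^{m+2}(\mathbb R^D)$, and that every subsequential $C^{m+1}_{\rm loc}$ limit of translates of $F_n$ has seminorm at most $1-\eta$, where $\eta>0$.*

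*Then there are $g_n$ such that $g_n-L\omega^{-p}F_n(\omega\,\cdot)$ is negligible in Hölder norm and the following holds. For each regular $P$ and all large $n$, there are $P_n^\pm\in\mathcal P$ with structural functions $h_0\pm g_n$ whose $n$-sample laws are within $o(1)$ of that of $P$ in total variation.*

*Proof.* Condition R(iii) holds along every convergent sequence $t_n$, so by compactness it holds uniformly in $t$. Sum the resulting functions and multiply by $L\omega^{-p}$. This gives $g_n$ with the stated approximation and $n\|Tg_n\|^2_{L^2(W)}\to0$.

We have $\limsup|F_n|_p\le1-\eta$. Indeed, pairs of points at distance at least $R$ contribute at most $CR^{m-p}$ to the quotient in (2). For closer pairs, translate and pass to a convergent subsequence. Thus $\limsup|g_n|_p<L$.

For $|x-x'|\le\omega^{-1/2}$, the quotient of $h_0$ is $o(1)$ by regularity. For $|x-x'|>\omega^{-1/2}$, the quotient of $g_n$ is $O(\omega^{(m-p)/2})$. Also $\|g_n\|_\infty\to0$. Hence $h_0\pm g_n\in\mathcal H$ for large $n$.

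Define $P_n^\pm$ by replacing $Y$ with $Y\pm Tg_n(W)$. The new error $u\pm\{Tg_n(W)-g_n(X)\}$ has conditional mean zero. Its conditional second moment is at most $\sigma^2$ for large $n$. Conditioning on $(X,W,u_0)$ bounds the Kullback–Leibler divergence of the samples by $n\|Tg_n\|^2_{L^2(W)}/(2\sigma_1^2)\to0$. ∎

## Appendix B. Proofs of Theorems 3.1, 4.1, 5.1 and 5.2

Two reductions are used throughout.

*Upper bounds.* By Lemma A.1, statement (a) follows from a deterministic bound on $|f_\tau(h_1)-f_\tau(h_2)|$ over $h_1,h_2\in\mathcal H$ with $\|h_j-h_0\|_*\le\varepsilon_n$. The functionals are bounded on $\mathcal H$ and $1/\Lambda_n$ is negligible. So (a) also bounds the risk of $\widehat f$ by $r_n\{\sup_{h,\tau}c_\tau(h)+o(1)\}$.

*Lower bounds.* Suppose that for each $\eta>0$, Lemma A.5 supplies $g_n$ with
$$f_\tau(h_0+g_n)-f_\tau(h_0-g_n)\ge2r_n\{c_\tau(h_0)-\eta\}\quad\text{for large }n. \tag{4}$$
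Under $P$, an interval as in (b) contains both values with probability at least $1-2a-o(1)$. This proves (b). The two-point bound for absolute loss also gives $\liminf\mathcal R_n/r_n\ge c_\tau(h_0)$.

**Proof of Theorems 3.1 and 4.1.** Lemma A.4, compactness of $\mathcal T$ and continuity of $\kappa_{p,\alpha}(N_x)$ give
$$\limsup_n\ \sup_{x\in\mathcal T,\ g\in\mathcal N_n}\big\{\omega^{p-|\alpha|}|\partial^\alpha g(x)|-L\kappa_{p,\alpha}(N_x)\big\}\le0. \tag{5}$$
Taking $g=(h_1-h_2)/2$ proves the upper bounds.

For the lower bounds fix $x$. By Lemma A.3(2), choose $\varphi$ with $\partial^\alpha\varphi(0)$ arbitrarily close to $\kappa_{p,\alpha}(N_x)$. Lemma A.5 with $F_n=\varphi(\cdot-\omega x)$ gives (4). ∎

**Proof of Theorem 5.1.** For $h_1,h_2\in\mathcal H$, the difference $\Delta=y_{h_1}-y_{h_2}$ solves
$$\Delta'=(h_1-h_2)(t,y_{h_1})+q\Delta,\qquad\Delta(t_1)=0,\qquad q(t)=\int_0^1\partial_2h_2(t,y_{h_2}+s\Delta)\,ds.$$
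This gives the exact identity
$$f_{CS,\tau}(h_1)-f_{CS,\tau}(h_2)=\int_{t_0}^{t_1}e^{-\int_{t_0}^tq}\,(h_1-h_2)(t,y_{h_1}(t))\,dt. \tag{6}$$

*Step 1: upper bound.* Take $\tau_n\in\mathcal T$ and $h_{0n},h_{1n},h_{2n}\in\mathcal H$ with $\|h_{jn}-h_{0n}\|_*\le\varepsilon_n$. Pass to a subsequence on which $\tau_n\to\tau$ and $h_{0n}\to h$ in $C^1_{\rm loc}$. By (5), $h_{1n}$ and $h_{2n}$ also converge to $h$ in $C^1$ on compact subsets of $\mathcal U$. Hence the curves $\gamma_n$ in (6) converge to $\gamma$ in $C^1$, the weights converge uniformly to $\mu$, and $c_{CS,\tau_n}(h_{0n})\to c_{CS,\tau}(h)$.

Put $g_n=(h_{1n}-h_{2n})/2$ and $k_n(t)=\omega^pg_n(\gamma_n(t))$, with $k_n=0$ where $\gamma_n$ is undefined. By (5), $k_n$ is uniformly bounded. It remains to show that $\limsup|\int\mu k_n|\le c_{CS,\tau}(h)$.

Let $A_Rk_n(t)=(2R)^{-1}\int_{-R}^Rk_n(t+s/\omega)\,ds$. Since $\mu$ is continuous, $\int\mu\,(k_n-A_Rk_n)\to0$ for fixed $R$. For $t\in(t_0,t_1)$, Lemma A.4 gives
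$$\limsup_n|A_Rk_n(t)|\le L\sup_{G\in\mathcal G(N_{\gamma(t)})}\Big|\frac1{2R}\int_{-R}^RG(s\gamma'(t))\,ds\Big|. \tag{7}$$

The averages $(2R)^{-1}\int_{-R}^RG(\cdot+s\gamma'(t))\,ds$ belong to $\mathcal G(N_{\gamma(t)})$, which is compact and uniformly bounded. As $R\to\infty$, with $G$ allowed to vary, every limit point is invariant in the direction $\gamma'(t)$. It therefore has the form $v\mapsto g(\nu(t)'v)$ with $|g|_p\le1$.

Write $N_t=N_{\gamma(t)}(\nu(t))$. The spectrum of $g$ lies in $\{\lambda:|\lambda|N_t\ge1\}$, so $|g(0)|\le\kappa_pN_t^p$. Thus the upper limit of the right side of (7) as $R\to\infty$ is at most $L\kappa_pN_t^p$. Fatou's lemma, applied first in $n$ and then in $R$, gives the claim. For DL, add the bound (5) at $(t_1,y)$.

*Step 2: lower bound.* Fix $\tau$ and a regular $h_0$. Make three choices.

- By Lemma A.3(2), take a Schwartz $g$ on $\mathbb R$ with $|g|_p<1$, compact spectrum in $\{|\lambda|>1\}$, and $g(0)$ close to $\kappa_p$.
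- Take a continuous $\chi$ with $0\le\chi\le1$ and compact support in $\{t\in(t_0,t_1):N_t>0\}$.
- Take a Schwartz $\vartheta$ with spectrum in $(-1,1)$ and $\int\vartheta=1$. By Poisson summation, $\sum_k\vartheta(s-k)=1$.

For $v\in\mathbb R^2$ define
$$\varphi_t(v)=\chi(t)N_t^p\,g\big(\nu(t)'v/N_t\big)\,\vartheta(v_1/R),\qquad F_n=\sum_{k\in\mathbb Z}\varphi_{kR/\omega}\big(\cdot-\omega\gamma(kR/\omega)\big),$$
omitting terms with $\chi=0$. For large fixed $R$, the spectra satisfy the requirement of Lemma A.5. The centers have first coordinates $kR$, so $F_n$ is bounded in every $C^\ell(\mathbb R^2)$.

Consider translates of $F_n$ by a sequence of points. If their distance from the centers diverges, the limit is zero. Otherwise, along a subsequence, the limit is a translate of
$$\sum_k\varphi_t(v-kR\gamma'(t))=\chi(t)N_t^p\,g\big(\nu(t)'v/N_t\big)$$
for some $t$. This has seminorm at most $|g|_p<1$, so Lemma A.5 applies. The same computation shows that $F_n(\omega\gamma(t))\to\chi(t)N_t^pg(0)$.

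Apply (6) to $h_0\pm g_n$. Since $p>1$, we have $\|g_n\|_{C^1}\to0$. The perturbed curve lies within $O(\omega^{-p})=o(1/\omega)$ of $\gamma$. Therefore
$$\tfrac12\omega^p\{f_{CS,\tau}(h_0+g_n)-f_{CS,\tau}(h_0-g_n)\}\to Lg(0)\int\chi(t)\mu(t)N_t^p\,dt.$$
The limit can be made arbitrarily close to $c_{CS,\tau}(h_0)$, which proves (4).

For DL, subtract from $F_n$ the function used in the proof of Theorem 3.1 at $x=(t_1,y)$ with $\alpha=0$. Its center is at distance of order $\omega$ from the others, so Lemma A.5 still applies. It changes (6) by $o(\omega^{-p})$, and the other terms are negligible at $(t_1,y)$. The two constants therefore add.

*Step 3: part (2).* The constant function $B/2$ is regular and has $c_{CS,\tau}>0$. This gives the rate. For noninteger $p$, regular functions are dense in $\mathcal H$ in $C^1_{\rm loc}$: compose with a slight contraction of the domain, mollify, and multiply by $1-\eta$. Since $c_\tau$ is continuous in this topology, the upper and lower bounds agree. ∎

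**Proof of Theorem 5.2.** Let $g_n\in\mathcal N_n$ and $\tau_n\to\tau$. We suppress the index $n$ on $t_0,t_1,y$. Take a Schwartz $\psi$ with $\int\psi=1$ and compact spectrum inside $\{N_x<1\}$ for all $x$ near the segment. By R(ii) and compactness, $\int g_n(t+s/\omega,y)\psi(s)\,ds$ is negligible uniformly in $t\in[t_0,t_1]$. Integrating over $t$ shows that, up to a negligible error,
$$f_{MS,\tau_n}(g_n)=\int\psi(s)\Big\{\int_{t_1+s/\omega}^{t_1}g_n(t,y)\,dt-\int_{t_0+s/\omega}^{t_0}g_n(t,y)\,dt\Big\}ds.$$

Let $G_0,G_1$ be subsequential limits from Lemma A.4 at the two endpoints. Then $\omega^{p+1}f_{MS,\tau_n}(g_n)\to J_1(0)-J_0(0)$, where
$$J_i(v)=\int\psi(s)\int_{v+s}^vG_i(t,0)\,dt\,ds.$$
The function $J_i$ is the convolution of $G_i(\cdot,0)$ with a rapidly decreasing kernel, so it inherits the spectral gap. Also $J_i'=G_i(\cdot,0)$, so $|J_i|_{p+1}\le L$. Hence $|J_i(0)|\le L\kappa_{p+1}s_i^{p+1}$, where $s_i=N_{(t_i,y)}(1)$. This proves the upper bound.

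For the lower bound, take a Schwartz $g$ with $|g|_{p+1}<1$, compact spectrum in $\{|\lambda|>1\}$, and $g(0)$ close to $\kappa_{p+1}$. Put $\varphi_i(v)=s_i^pg'(v_1/s_i)\vartheta(v_2/R)$, with $\vartheta$ as in the proof of Lemma A.3 and $R$ large. Apply Lemma A.5 to
$$F_n=\varphi_1(\cdot-\omega(t_1,y))-\varphi_0(\cdot-\omega(t_0,y)).$$
Then $\omega^{p+1}f_{MS,\tau}(g_n)\to Lg(0)(s_0^{p+1}+s_1^{p+1})$, which proves (4). ∎

## Appendix C. Proof of Theorem 3.2

### C.1 Preliminaries

Let $e_j$, $j\in\mathbb N_0^d$, be either the tensor Legendre basis of $L^2([0,1]^d)$ or the tensor Hermite-function basis of $L^2(\mathbb R^d)$. Their $C^k$ and $L^1$ norms grow at most polynomially in $|j|$. See Szegő (1975) for the classical facts used below.

**Lemma C.1.** *Let $\Omega\to\infty$ and $u_n=\varphi_n(\Omega(\cdot-y_n))$, where $\varphi_n$ is bounded in the Schwartz space with spectra in a compact set $F$.*

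- *In the Legendre case, let $y_n\to y\in[0,1]^d$, $\iota(\xi)_i=\sqrt{y_i(1-y_i)}\,|\xi_i|$ and $\bar j=j/\Omega$.*
- *In the Hermite case, let $|y_n|^2=O(\Omega)$, $\iota(\xi)_i=\xi_i^2/2$ and $\bar j=j/\Omega^2$.*

*For all $\eta,\ell>0$ and large $n$, we have $|\langle u_n,e_j\rangle|\le C(\Omega+|j|)^{-\ell}$ whenever $\operatorname{dist}(\bar j,\iota(F))\ge\eta$.*

*Proof.* The $e_j$ are joint eigenfunctions of symmetric operators $\mathcal L_i$. In the Legendre case $\mathcal L_i=-\partial_i\,y_i(1-y_i)\,\partial_i$, with eigenvalue $j_i(j_i+1)$. In the Hermite case $\mathcal L_i=-\partial_i^2+y_i^2$, with eigenvalue $2j_i+1$. Let $\mu_i$ be the eigenvalue divided by $\Omega^2$.

In the variable $t=\Omega(y-y_n)$,
$$\Omega^{-2}\mathcal L_i=-v_i\partial_{t_i}^2+\Omega^{-1}R_i,$$
where $v_i=y_{ni}(1-y_{ni})$ or $v_i=1$, respectively. The differential operators $R_i$ have polynomial coefficients of degree at most two, bounded uniformly in $n$. In particular they do not enlarge spectra.

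Put $P_i(\xi)=v_i\xi_i^2-\mu_i$. The separation assumption gives $\sum_iP_i^2\ge c(1+|\mu|)^2$ on $F$. For $\varphi$ with spectrum in $F$, define $\varphi^{(i)}$ by $\widehat{\varphi^{(i)}}=P_i\widehat\varphi/\sum_kP_k^2$. Then
$$\varphi=\sum_i(\Omega^{-2}\mathcal L_i-\mu_i)\varphi^{(i)}-\Omega^{-1}\sum_iR_i\varphi^{(i)}.$$

The first sum is orthogonal to $e_j$. The map $\varphi\mapsto(1+|\mu|)\sum_iR_i\varphi^{(i)}$ keeps spectra in $F$ and sends bounded Schwartz sets to bounded Schwartz sets, uniformly in $n$ and $j$. Each iteration therefore gains a factor $\{\Omega(1+|\mu|)\}^{-1}\le C(\Omega+|j|)^{-1/2}$. ∎

We call such a $u_n$ a *packet*. The lemma extends in two ways.

*Smooth distortions.* Suppose a packet is multiplied by a smooth square-integrable function with bounded derivatives, or composed with $\Phi$. Apply Taylor's formula on $|t|\le\Omega^{1/4}$. Outside this region all terms are negligible. For any $\ell$, up to an $L^2$ error $O(\Omega^{-\ell})$, the result is a finite sum of polynomials times derivatives of $\varphi_n$ at the linearized argument. This is a packet whose spectrum is multiplied by the Jacobian. So the coefficients excluded by Lemma C.1 remain negligible in $\ell^2$.

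*Exogenous coordinates.* For a packet on $\mathbb R^D$, we apply the lemma to its sections at fixed $z$ and to their $z$-derivatives. After rescaling, these form bounded Schwartz sets.

We also use Mehler's formula for Hermite functions. If $A,A',K>0$ and $AA'>K^2$, then
$$e^{-Ax^2/2-A'w^2/2+Kxw}=c\sum_{j\ge0}e^{-\theta j}e_j(\lambda x)e_j(\lambda'w), \tag{8}$$
where $\cosh^2\theta=AA'/K^2$, $\lambda^2=A\tanh\theta$ and $\lambda'^2=A'\tanh\theta$.

Condition R(i) is immediate in Designs C–E. In Designs A and B it holds because, given $W\in Q$, the vector $X$ lies within $C+|V|$ of a fixed point.

For R(ii), write $\psi_n=\omega^d\psi(\omega(\cdot-x_{1n}))$. By Lemma A.2 it suffices to find $b$ with $[b]\le n^{1/2-c}$ such that $E[b(W)g(X)]-\int g(\cdot,z_n)\psi_n$ is negligible uniformly over $g\in\mathcal H$.

Let $\chi_n$ be a fixed smooth, compactly supported probability density, rescaled to lie within $1/\Lambda_n$ of $z_n$. Its derivatives are $n^{o(1)}$. On its support, $g(\cdot,z)-g(\cdot,z_n)$ is uniformly negligible.

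For R(iii), write $u_n=\varphi_n(\omega(\cdot-x_n))$. Multiplying $u_n$ by a fixed smooth cutoff equal to one near $x$ changes it negligibly. Below, $c$ and $\eta$ are small constants that depend on the distance between the given spectrum and $\{N_x=1\}$.

### C.2 Designs A and B

For a function $\beta$ on $\mathbb R^d$, set $b(W)=\beta(\Pi W_1+\pi(Z))\,\chi_n(Z)/f(\Pi W_1,Z)$. With $f_V$ the density of $V$,
$$E[b(W)g(X)]=\int\chi_n(z)\int g(x_1,z)\,(\beta*f_V)(x_1)\,dx_1\,dz. \tag{9}$$

**Design A.** Solve $\beta*f_V=\psi_n$ by Fourier inversion. The spectrum of $\psi_n$ lies in $\{N\le(1-\eta)\omega\}$. So each Schwartz seminorm of $\beta$ is at most $n^{(1-\eta)^\varsigma/2+o(1)}$. The same bound holds for $[b]$, and (9) proves R(ii).

For R(iii) take $g_n=u_n$. Fourier inversion in $x_1$ gives $\|Tu_n\|_\infty\le n^{-(1+\eta)^\varsigma/2+o(1)}$.

**Design B.** After a linear change of coordinates, $\Sigma=I$ and $\Gamma$ is diagonal. Let $\Gamma_\pm=(1\pm\eta)\Gamma$. Apply (8) in each coordinate to the kernel $e^{-w'\Gamma_\pm^{-1}w/4}f_V(x_1-w)$. This gives $2\sinh^2\theta_i=1/(\Gamma_\pm)_{ii}$ and $\lambda_i^2=\tanh\theta_i$.

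In Lemma C.1, the frequency $\omega\xi$ corresponds to indices $j_i=\omega^2\xi_i^2/(2\lambda_i^2)$. For these,
$$\theta'j=\tfrac12\log n\sum_i\theta_i\coth\theta_i\;\xi_i^2 .$$
The sum tends to $N_x(\xi)^2$ as $\eta\to0$.

For R(ii) use $\Gamma_-$, and expand $\psi_n=\sum_ja_je_j(\lambda\,\cdot)$. The terms with $\theta'j>(\frac12-c)\log n$ have a sum that is negligible in $L^1$. For a suitable constant $c_0$, the remaining terms sum to $\beta*f_V$, where
$$\beta(w)=c_0\,e^{-w'\Gamma_-^{-1}w/4}\sum_{\theta'j\le(1/2-c)\log n}a_je^{\theta'j}e_j(\lambda'w).$$
The derivatives of $1/f$ are at most $\exp\{(\frac12+o(1))w'\Gamma^{-1}w\}$. Hence
$$P(W\in Q)^{1/2}\|b\|_{C^D(Q)}\le n^{1/2-c+o(1)}e^{-c'\langle Q\rangle^2}.$$
Thus $[b]\le n^{1/2-c+o(1)}$, and (9) proves R(ii).

For R(iii) use $\Gamma_+$. Delete from $u_n(\cdot,z)$ the terms with $\theta'j\le(\frac12+c)\log n$, and multiply by a cutoff in $z$. The resulting $g_n$ differs from $u_n$ negligibly in $C^{m+1}$. On the support of the cutoff, $f(w-\pi(z),z)\le Ce^{-w'\Gamma_+^{-1}w/2}$. So (8) gives $\|Tg_n\|_{L^2(W)}\le Cn^{-1/2-c}$.

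### C.3 Design C

Let $P_M$ be the $L^2$ projection, in $x_1$, onto polynomials of total degree less than $M$. In Lemma C.1, the frequency $\omega\xi$ corresponds to total degree $\omega N_x(\xi)$. If $M\sim k\omega$, then $M!=n^{k/2+o(1)}$ and $C^M=n^{o(1)}$.

For R(iii), take $M\sim(1+c)\omega$. Let $g_n$ be $u_n-a^{-1}P_M(au_n)$ times a cutoff in $z$. The correction is negligible in $C^{m+1}$. The function $ag_n$ is orthogonal to polynomials of degree less than $M$. Expanding the exponential gives $\|Tg_n\|_\infty\le C^M/M!=n^{-(1+c)/2+o(1)}$.

For R(ii), work near the point $(w,z)$ in the definition of the design. By absorbing a factor into $a$, assume that $s$ vanishes there. Nearby, the joint density is $a(x_1,z)\,\tilde a(w,z)\,e^{x_1's(w,z)}$, with $\tilde a$ smooth and positive.

Take $M\sim(1-2c)\omega$ and $M'\sim(1-c)\omega$. The polynomial $q=P_M(\psi_n/a(\cdot,z_n))$ differs from $\psi_n/a(\cdot,z_n)$ negligibly in $L^2$. Its monomial coefficients $q_j$ are at most $C^M$.

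Let $\beta$ be a small fixed nonnegative bump at zero times a polynomial of degree less than $M'$. Choose the polynomial so that $\int\beta(s)s^j\,ds=j!\,q_j$ for all $|j|<M'$. The Gram matrix of this system has inverse of norm at most $C^{M'}$, because the coefficients of such a polynomial are at most $C^{M'}$ times its $L^2$ norm on a fixed ball. Therefore
$$\|\beta\|_{C^D}\le C^{M'}M!=n^{1/2-c+o(1)},\qquad \int\beta(s)e^{x_1's}ds=q(x_1)+O\big(C^{M'}M!/M'!\big).$$
The last error is $n^{-c/2+o(1)}$. Set $b=\beta(s(w,z))\,|\det\partial_ws|\,\chi_n(z)/\tilde a(w,z)$ on the neighborhood, and $b=0$ elsewhere. Changing variables from $w$ to $s$ proves R(ii).

### C.4 Design D

Write $x=\Phi(v)$. For $r>0$, apply (8) to the kernel
$$\exp\Big\{-\frac{w^2}4-\frac{(v-\rho w)^2}{2(1-\rho^2)}-\frac{rv^2}2\Big\}.$$
This gives $\tanh^2\theta=a_+/a_-$ and $\lambda^4=a_+a_-$, with $r$ in place of $p$ in the definition of $a_\pm$. In particular $\lambda^2>r$.

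The frequency $\omega\xi$ in $x$ corresponds to $\theta j=\frac12\log n\cdot\theta\,\Phi'(v)^2\xi^2/\lambda^2$. At $r=p$ this equals $\frac12N_x(\xi)^2\log n$. Let $P_M$ now denote the projection onto the span of $e_j(\lambda\,\cdot)$, $j<M$.

**R(iii).** Take $r>p$ close to $p$, and $M\sim(\frac12+c)\theta^{-1}\log n$. Let $U(v)$ be $e^{rv^2/2}u_n(\Phi(v))$ times a cutoff. Define $g_n(\Phi(v))=e^{-rv^2/2}(U-P_MU)(v)$. By (8), $\|Tg_n\|_{L^2(W)}\le Cn^{-1/2-c}$.

By Lemma C.1, $\delta_n=\|P_MU\|_{C^{m+1}}$ is negligible. Recall that $\min(x,1-x)\asymp e^{-v^2/2}/(1+|v|)$. Since $r>p$, the $k$th $x$-derivative of $e^{-rv^2/2}P_MU$ is at most $C\delta_n\min(x,1-x)^{p-k}$ for $k\le m+1$. So its Hölder norm is $O(\delta_n)$.

**R(ii).** Take $r\in(m,p)$ close to $p$, and $M\sim(\frac12-c)\theta^{-1}\log n$. For $g\in\mathcal N_n$ put $G(v)=e^{rv^2/2}g(\Phi(v))$. This function need not be square integrable, so we must separate out its tails.

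*Step 1: the first $M$ coefficients of $G$ are small.* Let $b_j(w)=e^{w^2/4}e_j(\lambda'w)$. Besides being polynomially bounded, Hermite functions satisfy $|e_j(s)|+|e_j'(s)|\le C^{j+1}e^{-s^2/4}$. Hence $[b_j]\le e^{C\sqrt M}=n^{o(1)}$ for $j\le M$.

By (8) and Fubini's theorem, $E[b_j(W)g(X)]$ is a fixed multiple of $e^{-\theta j}\int G(v)e_j(\lambda v)\,dv$. Lemma A.2 gives
$$\Big|\int G(v)e_j(\lambda v)\,dv\Big|\le n^{-c+o(1)},\qquad j\le M. \tag{10}$$

*Step 2: coefficients of the tail terms.* Taylor expansion of $g$ at $0$ and $1$ gives
$$G(v)=G^\circ(v)+\sum_{l=0}^m\{c_l^+H_l(v)+c_l^-H_l(-v)\},\qquad H_l(v)=1\{v>0\}(1-\Phi(v))^le^{rv^2/2}.$$
Here $\|G^\circ\|_{L^2}\le C$, because $r<p$. Put $k_l=(r-l)/\lambda^2\in(0,1)$ and $\varrho_l=\operatorname{artanh}k_l$. We claim that, as $j\to\infty$,
$$a_{jl}:=\int H_l(v)e_j(\lambda v)\,dv=\exp\{j\varrho_l+O(\log j)\}. \tag{11}$$

For $k\in(0,1)$, the generating function of the Hermite polynomials gives
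$$\int_0^\infty e^{ks^2/2}e_{2i}(s)\,ds=c_k\frac{\sqrt{(2i)!}}{2^i\,i!}\Big(\frac{1+k}{1-k}\Big)^i,\qquad c_k>0.$$
With $j=2i$, this is $\exp\{j\operatorname{artanh}k+O(\log j)\}$. For odd $j$, the three-term recurrence gives the same estimate for $\int_0^\infty se^{ks^2/2}e_j(s)\,ds$.

In these integrals and in (11), with $s=\lambda v$, the ranges $s\le\sqrt{2j+1}$ and $s\ge j$ contribute at most $j^Ce^{kj}$. For the second range, use $|e_j(s)|\le(2s)^je^{-s^2/2}$. This contribution is exponentially smaller, since $k<\operatorname{artanh}k$. On the remaining range $e_j>0$, and $H_l(s/\lambda)e^{-k_ls^2/2}$ lies between $j^{-C}$ and $j^C$. This proves (11).

*Step 3: the tail terms are small.* By (10), $|\sum_l(c_l^++(-1)^jc_l^-)a_{jl}|\le C$ for $j\le M$. Fix the parity of $j$, and call the coefficients in parentheses $d_l$.

The lines $j\mapsto\log|d_l|+j\varrho_l$, for $d_l\ne0$, have distinct slopes. So they have a bounded number of crossing points. Choose $j\in[(1-\eta)M,M]$ of the given parity at distance at least $c_\eta M$ from all of them. By (11), one term dominates the sum at this $j$. Using both parities, we conclude that
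$$|c_l^\pm|\le\exp\{-(1-\eta)M\varrho_l+o(M)\}\quad\text{for every }l.$$

Together with (10) and (11), this shows that the coefficients of $G^\circ$ with $j\le(1-2\eta)M$ are $O(n^{-c'})$. It also shows that $g(\Phi(v))-e^{-rv^2/2}G^\circ(v)=O(n^{-c'})$ uniformly.

Up to a negligible error, therefore, $\int g\psi_n=\int G^\circ U_n$, where $U_n(v)=\psi_n(\Phi(v))\Phi'(v)e^{-rv^2/2}$. By Lemma C.1, the coefficients of $U_n$ with $j>(1-2\eta)M$ are negligible in $\ell^2$. Parseval's identity proves R(ii).

### C.5 Design E

Let $\Xi_M$ be the leading $M\times M$ block of $\Xi$. We use a standard row-distance argument. A unit normal to $M-1$ of its rows has a coordinate of size at least $M^{-1/2}$. So the remaining row lies within $M^{-3}$ of their span with probability at most $M^{-5/2}/\epsilon$. The squared Frobenius norm of $\Xi_M^{-1}$ is the sum of the inverse squared distances. By the Borel–Cantelli lemma, almost surely $\|\Xi_M^{-1}\|\le M^4$ for all large $M$.

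Below, $\lesssim$ hides powers of $\omega$, and we ignore the normalizing constant of the density $f$. Note that $\rho^\omega=n^{-1/4}$.

For R(ii), take $M\sim(1-2c)\omega$ and $M'\sim(1-c)\omega$. By Lemma C.1, the Legendre projection $q=\sum_{j<M}q_je_j$ of $\psi_n$ differs from it negligibly. Define $b=\sum_{k<M'}b_ke_k$ by $(\rho^kb_k)_k=\Xi_{M'}^{-1}(\rho^{-j}q_j)_j$. Then
$$[b]\lesssim\rho^{-M-M'}=n^{1/2-3c/4+o(1)},\qquad\Big\|\int f(\cdot,w)b(w)\,dw-q\Big\|_{L^2}\lesssim\rho^{M'-M}.$$

For R(iii), take $M\sim(1+c)\omega$ and $M'\sim(1+2c)\omega$. Let $g_n=\sum_jg_je_j$ have the coefficients of $u_n$ for $j\ge M'$, and zero coefficients for $M\le j<M'$. Choose the first $M$ coefficients so that $\sum_j\Xi_{jk}\rho^jg_j=0$ for all $k<M$.

Then $\rho^j|g_j|\lesssim\rho^{M'}$ for $j<M$. With Lemma C.1, this shows that $g_n-u_n$ is negligible in $C^{m+1}$. Moreover $\|Tg_n\|_{L^2(W)}\lesssim\rho^{M+M'}=n^{-1/2-3c/4+o(1)}$.

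### C.6 Endpoints

Let $d=1$, $d_z=0$ and $x_n\to0$. The case $x_n\to1$ is symmetric. We claim that R(ii) holds for every Schwartz $\psi$ with compact spectrum.

In Designs C and E the proofs above apply unchanged, since Lemma C.1 allows $y=0$. In Design D we need the coefficients of $U_n$ with $j\ge c\omega^2$ to be negligible. There are two cases.

- If $x_n>\omega^{-1/2}$, put $v_n=\Phi^{-1}(x_n)$ and $\Omega=\omega\Phi'(v_n)$. Then $c\omega^{1/2}\le\Omega=o(\omega)$ and $v_n^2=O(\log\omega)$. Lemma C.1 and its extension apply at scale $\Omega$.
- If $x_n\le\omega^{-1/2}$, then $U_n$ and its derivatives are negligible outside $\{\Phi(v)\le2\omega^{-1/2}\}$. On that set, $\omega\Phi'(v)\le C\omega^{2/3}$. So $\|\mathcal L^kU_n\|_{L^2}\le C_k\omega^{1+4k/3}$, where $\mathcal L$ is the Hermite operator in $\lambda v$. The coefficients in question have $\ell^2$ norm $O(\omega^{1-2k/3})$ for every $k$.

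Now repeat the proof of Lemma A.4. Any limit of $G_n/B_n$ is defined on a line or a half-line containing zero. Its extension by zero annihilates every such $\psi$, and so it vanishes. Hence $G_n^{(k)}(0)/B_n\to0$ for all $k\le m$, which forces $G_n^{(k)}(0)\to0$. Thus (5) holds with $\mathcal T=[0,1]$. The lower bounds at interior points are unchanged, and at the endpoints they are trivial. ∎
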